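\documentclass[12pt]{article}
\usepackage{amsmath, amsthm}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{proposition}{\bf Proposition}
\numberwithin{equation}{section}
\newcommand{\p}{\mathbf{p}}

\begin{document}

\title{A Short Convergence Proof for the Cocktail Algorithm for Mixture Proportions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An elementary proof is given that the cocktail algorithm of Yu (2010) for ML estimation of mixture proportions is globally convergent.  The step-length of the algorithm maximizes a lower bound on the gain in log-likelihood.  Evaluating this bound at one trial point shows that every iteration gains at least $D^2/\{4(D+2n)^2\}$, where $n$ is the sample size and $D$ is the largest directional derivative toward a vertex.  Since the log-likelihood is bounded above, $D$ tends to zero, and the theorem follows.  No subsequences, continuity of the update, or analysis of fixed points are needed.  The same inequality gives an explicit $O(1/t)$ error bound after $t$ iterations.
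\end{abstract}

\noindent
{\it Keywords:} cocktail algorithm; EM; Frank--Wolfe method; global convergence; minorization; vertex direction method.

\section{Introduction}
Maximum likelihood (ML) estimation of the proportions in a mixture of known densities is a concave problem on the simplex.  It includes nonparametric estimation of a distribution function from censored data.  The EM algorithm (Dempster et al.\ 1977) solves it reliably but often slowly.  The much faster cocktail algorithm of Yu (2010) precedes each EM step by a step of the vertex direction method (VDM; Fedorov 1972) and a sweep of exchanges between neighboring components.  The lengths of these extra steps come from a single ``squeezed'' EM update for two components.  The main result of Yu (2010, Theorem~1) is that, whatever the starting value, every limit point of the iterates maximizes the likelihood.

The original proof, the only one known to us, adapts an argument for D-optimal designs (Yu 2009).  It passes to a convergent subsequence along which the same vertex is chosen, and sets aside a degenerate case.  Continuity of the VDM mapping and uniqueness in its M-step then show that the limit is a fixed point.  Fixed points satisfy a first-order condition, and the general equivalence theorem (Lindsay 1983) concludes.  The continuity and the first-order condition are left to inspection.  The former takes some care, because the squeezing parameters are minima over index sets that move with the iterate, and can be unbounded near the limit.  Monotonicity rests on two successive data augmentations.

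This note replaces that chain of arguments by one inequality.  The squeezed update maximizes a minorant of the gain in log-likelihood, so the value of the minorant at {\it any} feasible step-length is a lower bound on the gain.  We pick a convenient one, and never have to ask how the actual step depends on the iterate.

The ingredients have clear precedents.  The minorant is, up to a constant, Yu's expected complete-data log-likelihood.  We obtain it from concavity rather than from missing data, in the manner of Lange et al.\ (2000).  Comparing the optimizer of a surrogate with a trial point is a standard device (see Mairal 2013), and the use of a quadratic bound along a vertex direction goes back to Frank and Wolfe (1956).  Closest to our inequality are the estimates of Khachiyan (1996) for D-optimal designs and of Zhao and Freund (2020) for logarithmically homogeneous barriers.  In particular, (\ref{sums}) below is an elementary counterpart of the latter authors' bound on the local norm of the search direction.  Those results, and related ones of Dvurechensky et al.\ (2020), concern exact line search or specially designed step-lengths.  What is added here is that an estimate of the same kind holds for the squeezed step, and takes only a few lines.

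Section~2 defines the EM updates and derives the minorant.  Section~3 states the algorithm and proves the theorem.  Section~4 comments on the scope of the argument.  No result from the works cited above is assumed.

\section{EM Updates for Mixture Proportions}
Let $f_{ij}\geq 0$ be the density of component $j$ at observation $i$, for $1\leq i\leq n$ and $1\leq j\leq m$.  A probability vector $\p=(p_1,\ldots,p_m)$ has log-likelihood
$$l(\p)=\sum_{i=1}^n\log\eta_i,\qquad \eta_i=\sum_{j=1}^m f_{ij}p_j,$$
where $\log 0=-\infty$.  Let $\Theta$ be the set of probability vectors with $l(\p)>-\infty$, assumed nonempty.  Because $\eta_i\leq\max_j f_{ij}$, the supremum $\hat l=\sup_\Theta l$ is finite.

\subsection{Conventional EM}
We first recall two standard facts, with their proofs.  For $\p\in\Theta$ write
$$d_j=\sum_{i=1}^n\frac{f_{ij}}{\eta_i},\qquad D(\p)=\max_j d_j-n.$$
Since $\sum_j p_jd_j=n$, we have $D(\p)\geq 0$.  For any $\p'\in\Theta$, the inequality $\log z\leq z-1$ gives $l(\p')-l(\p)\leq\sum_j p_j'd_j-n\leq D(\p)$.  Thus
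\begin{equation}
\label{gap}
\hat l-l(\p)\leq D(\p).
\end{equation}

Conventional EM replaces $p_j$ by $p_j^{new}=p_jd_j/n$.  Jensen's inequality with weights $f_{ij}p_j/\eta_i$, followed by $\log z\geq 1-1/z$, shows that
\begin{equation}
\label{mono}
l(\p^{new})-l(\p)\geq\sum_j p_jd_j\log(d_j/n)\geq\sum_j p_j(d_j-n)=0,
\end{equation}
with $0\log 0=0$.

\subsection{The Squeezed Update}
The other steps of the algorithm redistribute two weights $w_1,w_2\geq 0$ with a fixed total $\beta_0=w_1+w_2>0$.  In such a step the current densities have the form
$$\eta_i=r_i+u_iw_1+v_iw_2>0,$$
where $r_i,u_i,v_i\geq 0$ are held constant.  With $z^+=\max\{z,0\}$, put
\begin{align*}
\beta_1&=\min_{i:\,u_i>v_i}\frac{r_i+\beta_0v_i}{u_i-v_i}, &
S_1&=(w_1+\beta_1)\sum_{i=1}^n\frac{(u_i-v_i)^+}{\eta_i},\\
\beta_2&=\min_{i:\,v_i>u_i}\frac{r_i+\beta_0u_i}{v_i-u_i}, &
S_2&=(w_2+\beta_2)\sum_{i=1}^n\frac{(v_i-u_i)^+}{\eta_i}.
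\end{align*}
The squeezed update (Yu 2010, equation (2.18)) is defined by
\begin{equation}
\label{sq}
w_1^{new}=\max\left\{0,\ \min\left\{\beta_0,\ \frac{(\beta_0+\beta_1+\beta_2)S_1}{S_1+S_2}-\beta_1\right\}\right\},
\end{equation}
and $w_2^{new}=\beta_0-w_1^{new}$.  If exactly one $\beta_j$ is a minimum over the empty set, all the mass goes to the other component, as (\ref{sq}) prescribes for any nonnegative value of that $\beta_j$.  If $u_i=v_i$ for all $i$, the weights are left alone.

Set $x_i=(u_i-v_i)/\eta_i$.  Moving to $(w_1+s,\,w_2-s)$, where $s\in[-w_1,w_2]$, multiplies $\eta_i$ by $1+sx_i\geq 0$.  Define
$$Q(s)=\sum_{i:\,x_i\neq 0}\frac{x_i}{a_i}\log(1+sa_i),\qquad
a_i=\begin{cases}\max_h x_h, & x_i>0,\\ \min_h x_h, & x_i<0.\end{cases}$$

\begin{proposition}
\label{minor}
The gain in log-likelihood under (\ref{sq}) is at least $Q(s)$, for every $s\in[-w_1,w_2]$.  In particular, it is at least $Q(0)=0$.
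\end{proposition}
\begin{proof}
Let $\delta=w_1^{new}-w_1$.  When $x_i\neq0$ we have $0<x_i/a_i\leq 1$, so concavity gives $\log(1+\delta x_i)\geq(x_i/a_i)\log(1+\delta a_i)$.  The gain is therefore at least $Q(\delta)$, and it remains to see that $\delta$ maximizes $Q$ on $[-w_1,w_2]$.

If the $x_i$ do not take both signs, then $Q$ is increasing, decreasing or zero, and $\delta$ is accordingly $w_2$, $-w_1$ or $0$.  Otherwise, adding $w_j$ inside the minimum that defines $\beta_j$ gives $w_1+\beta_1=1/\max_h x_h$ and $w_2+\beta_2=-1/\min_h x_h$.  Hence
$$Q(s)=S_1\log(w_1+s+\beta_1)+S_2\log(w_2-s+\beta_2)+{\rm constant}.$$
This binomial log-likelihood is concave, and peaks where $w_1+s+\beta_1=(\beta_0+\beta_1+\beta_2)S_1/(S_1+S_2)$.  Formula (\ref{sq}) selects the feasible point nearest to that peak.
\end{proof}

\section{The Cocktail Algorithm and Its Convergence}
\subsection{The Algorithm}
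The iterate $\p^{(t+1)}$ is obtained from $\p^{(t)}$ by the following three steps.  In each of them $\p$ denotes the most recent estimate.

\paragraph{\it Cocktail Algorithm (Yu 2010)}
\begin{description}
\item[1] (VDM.)  Choose any $k$ that maximizes $d_k$, and let $\mathbf{e}_k$ be the $k$th unit vector.  Apply (\ref{sq}) with $r_i=0$, $u_i=f_{ik}$, $v_i=\eta_i$ and $(w_1,w_2)=(0,1)$.  Replace $\p$ by $w_1^{new}\mathbf{e}_k+w_2^{new}\p$.
\item[2] (Nearest neighbor exchanges.)  List the support of $\p$ in increasing order.  For each consecutive pair $j,j'$ on this list in turn, update $(w_1,w_2)=(p_j,p_{j'})$ by (\ref{sq}), with $u_i=f_{ij}$, $v_i=f_{ij'}$ and $r_i=\sum_{h\neq j,j'}f_{ih}p_h$.
\item[3] (EM.)  Replace each $p_j$ by $p_jd_j/n$.
\end{description}

By (\ref{mono}) and Proposition~\ref{minor}, none of these updates lowers $l$.  An algorithm started in $\Theta$ therefore stays there.

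\subsection{Global Convergence}
\begin{theorem}
\label{conv}
For every $\p^{(0)}\in\Theta$, the cocktail iterates satisfy $l(\p^{(t)})\uparrow\hat l$, and each of their limit points lies in $\Theta$ and maximizes $l$ there.
\end{theorem}
\begin{proof}
Write $D=D(\p^{(t)})$ and $M=D+2n$.  In the VDM step from $\p^{(t)}$ we have $x_i=f_{ik}/\eta_i-1$, so that
\begin{equation}
\label{sums}
\sum_i x_i=d_k-n=D,\qquad \sum_i|x_i|\leq d_k+n=M.
\end{equation}
In particular $|a_i|\leq M$.  The trial step $s=D/(2M^2)$ thus lies in $[0,1]$ and satisfies $|sa_i|\leq 1/2$.  Since $\log(1+z)\geq z-z^2$ for $|z|\leq 1/2$, we get $Q(s)\geq sD-s^2M^2$.  Steps~2 and 3 lose nothing, so Proposition~\ref{minor} yields
\begin{equation}
\label{gain}
l(\p^{(t+1)})-l(\p^{(t)})\geq sD-s^2M^2=\frac14\left(\frac{D}{D+2n}\right)^2.
\end{equation}
The left side tends to zero, because $l(\p^{(t)})$ is nondecreasing and bounded above.  Hence $D(\p^{(t)})\to 0$, and $l(\p^{(t)})\to\hat l$ by (\ref{gap}).  Finally, the likelihood $\prod_i\eta_i$ is a polynomial in $\p$, so it equals $\exp(\hat l)>0$ at every limit point.
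\end{proof}

{\bf Remark.}  Inequality (\ref{gain}) also gives a rate.  Let $\epsilon_t=\hat l-l(\p^{(t)})$ and $K=4(\epsilon_0+2n)^2$.  Since $z/(z+2n)$ increases with $z\geq 0$, (\ref{gap}) and (\ref{gain}) imply
$$\epsilon_t-\epsilon_{t+1}\geq\frac{\epsilon_t^2}{4(\epsilon_t+2n)^2}\geq\frac{\epsilon_t\epsilon_{t+1}}{K}.$$
Thus $1/\epsilon_{t+1}\geq 1/\epsilon_t+1/K$ as long as $\epsilon_{t+1}>0$, and so $\epsilon_t\leq K/t$ for all $t\geq 1$.  For the uniform starting value, no $\eta_i$ can grow by a factor larger than $m$.  Then $\epsilon_0\leq n\log m$, and
$$\hat l-l(\p^{(t)})\leq\frac{4n^2(2+\log m)^2}{t},$$
whatever the densities $f_{ij}$.

\section{Discussion}
As in the original proof, Steps~2 and 3 enter only through their monotonicity.  They may be dropped, or replaced by any updates that do not lower the likelihood.  The variant called NNE+ by Yu (2010) is therefore covered, with the same constants.  The proof also shows that the usual stopping rule, $D(\p^{(t)})\leq\epsilon$ with $\epsilon>0$, is met after finitely many iterations.

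Because it credits all progress to the VDM step, the $O(1/t)$ bound is only a worst-case guarantee, and does not explain the speed reported in practice.  An explanation would have to measure what the exchanges and the EM step contribute.  Proposition~\ref{minor} bounds the gain of each exchange as well, and may be a place to start.

\section*{References}
\begin{description}
\item Dempster, A.~P., Laird, N.~M., and Rubin, D.~B. (1977). Maximum likelihood from incomplete data via the EM algorithm. {\it J. Roy. Statist. Soc. B} 39, 1--38.
\item Dvurechensky, P., Ostroukhov, P., Safin, K., Shtern, S., and Staudigl, M. (2020). Self-concordant analysis of Frank--Wolfe algorithms. arXiv:2002.04320.
\item Fedorov, V.~V. (1972). {\it Theory of Optimal Experiments}. New York: Academic Press.
\item Frank, M., and Wolfe, P. (1956). An algorithm for quadratic programming. {\it Naval Res. Logist. Quart.} 3, 95--110.
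\item Khachiyan, L.~G. (1996). Rounding of polytopes in the real number model of computation. {\it Math. Oper. Res.} 21, 307--320.
\item Lange, K., Hunter, D.~R., and Yang, I. (2000). Optimization transfer using surrogate objective functions. {\it J. Comput. Graph. Statist.} 9, 1--20.
\item Lindsay, B.~G. (1983). The geometry of mixture likelihoods: a general theory. {\it Ann. Statist.} 11, 86--94.
\item Mairal, J. (2013). Optimization with first-order surrogate functions. arXiv:1305.3120.
\item Yu, Y. (2009). D-optimal designs via a cocktail algorithm. arXiv:0911.0108.
\item Yu, Y. (2010). Improved EM for mixture proportions with applications to nonparametric ML estimation for censored data. arXiv:1002.3640.
\item Zhao, R., and Freund, R.~M. (2020). Analysis of the Frank--Wolfe method for convex composite optimization involving a logarithmically-homogeneous barrier. arXiv:2010.08999.
\end{description}

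\end{document}
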